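# Exact Sampling from the Matrix Langevin Distribution in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact sampler is constructed for the matrix Langevin distribution on the Stiefel manifold of $p$-frames in $\mathbb R^n$. Its expected cost is $O(np^2+p^5)$ operations for all $n\ge p$, uniformly in the parameter. For $p<n$ it returns two independent draws after at most $2p\sqrt{n/(n-p)}$ proposals on average, whereas the standard rejection sampler can need about $2^{p(p-1)/4}$. The normalizing constant is never evaluated. The construction converts one complex frame into two independent real frames, and exploits a log-concavity property of the complex model. It covers the orthogonal, rotation and unitary groups. For $p<n$ it also determines the normalizing constant within a factor $1.09\,(n/(n-p))^{1/4}$ at every concentration.

**Keywords:** Exact simulation, Matrix Langevin distribution, Rejection sampling, Stiefel manifold.

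## 1. Introduction

Orthonormal frames occur as data in astronomy, vectorcardiography and diffusion imaging, and as parameters in factor models and low-rank matrix models. Their sample space is the Stiefel manifold $\mathcal V_{n,p}$. The basic exponential family on it is the matrix Langevin ($\mathcal{ML}$) distribution (Downs, 1972; Khatri and Mardia, 1977). Its normalizing constant is a hypergeometric function of a matrix argument, so inference for it leans heavily on simulation.

Sengupta et al. (2017) developed conjugate priors and a Gibbs sampler for mixtures of $\mathcal{ML}$ distributions; see also Pal et al. (2019). Two of their full conditionals are again $\mathcal{ML}$, and their applications have $p=2$. They identify higher dimensions as a bottleneck and propose two remedies: analytic bounds on the normalizing constant, and simulation with the rejection sampler of Hoff (2009). The data augmentation of Rao, Lin and Dunson (2016) is built on the same sampler. That sampler does not scale. At high concentration, which is where large datasets put the full conditionals, it can need about $2^{p(p-1)/4}$ trials. For $p=20$ this exceeds $10^{28}$.

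The strongest guarantees we know for exact directional samplers concern a single vector. Power (2026b) proved that the sampler of Ulrich (1984) and Wood (1994), which is the case $p=1$, is uniformly efficient. Power (2026a) proved that the Bingham sampler of Kent, Ganeiber and Mardia (2018) accepts with probability at least of order $n^{-1/2}$. For frames there are Markov chains, with mixing bounds under conditions on the potential (Capel et al., 2026; arXiv:2612.42045), and these give approximate draws. So does the polynomial-time algorithm of Leake, McSwiggen and Vishnoi (2021) for a related family on unitary orbits. To our knowledge, no exact $\mathcal{ML}$ sampler with cost polynomial in $p$ for all parameters has been available.

We construct one (Theorems 4 and 5). There are three ingredients:

1. Two independent real $\mathcal{ML}$ frames can be obtained, by linear algebra and random signs, from one unit vector and one complex $\mathcal{ML}$ frame.
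2. The complex normalizing constant, a classical determinant of Bessel functions, is log-concave in the coefficients of the characteristic polynomial of its argument.
3. This gives an envelope for the unit vector and for each complex column. A second convexity property bounds every acceptance probability below, independently of the parameter.

Cost is counted in exact real arithmetic, with the primitives on which Hoff's sampler also relies. An arithmetic operation, a comparison, an evaluation of $\exp$, $\log$ or a scalar Bessel function, and a standard univariate random draw each count as one operation. A spectral decomposition of a $k\times k$ matrix counts as $O(k^3)$.

Section 2 introduces the distributions and proves the convexity properties. Section 3 gives the coupling, and Section 4 the basic rejection step. Section 5 assembles the sampler. Applications are in Section 6 and open questions in Section 7.

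**Notational Convention**

- $\mathcal V_{n,p}=\{X\in\mathbb R^{n\times p}:X^TX=I\}$, with uniform probability measure $[dX]$.
- $\operatorname{etr}(A)=\exp(\operatorname{tr}A)$, and $A^*$ is the conjugate transpose.
- $A\succeq B$ means that $A-B$ is positive semidefinite.
- $\Delta_q=\{(w_0,\dots,w_q):w_j\ge0,\ \sum_j w_j=1\}$, with vertices $e_0,\dots,e_q$.
- $W_j=w_0+\dots+w_j$, and likewise $\bar W_j$ for a point $\bar w$.
- $\mathbb E_\gamma$ is expectation under the Dirichlet distribution with shapes $\gamma_0,\dots,\gamma_q$.
- All constants in $O(\cdot)$ are absolute.

## 2. $\mathcal{ML}$ distribution on real and complex Stiefel manifolds

For $F\in\mathbb R^{n\times p}$, the distribution $\mathcal{ML}(F)$ has density $\operatorname{etr}(F^TX)/Z_n(F)$ with respect to $[dX]$, where
$$Z_n(F)={}_0F_1\!\left(\tfrac n2,\tfrac14F^TF\right).$$

For $G\in\mathbb C^{m\times k}$ with $k\le m$, the complex $\mathcal{ML}$ distribution on $\{U\in\mathbb C^{m\times k}:U^*U=I\}$ has density $\exp(2\operatorname{Re}\operatorname{tr}G^*U)/\widetilde Z_m(G^*G)$. If $u_1,\dots,u_k$ are the eigenvalues of $G^*G$, then (James, 1964; Gross and Richards, 1989)
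$$\widetilde Z_m(G^*G)=\frac{\det\big[u_i^{\,l}\;{}_0F_1(m-k+l+1,u_i)\big]}{\det[u_i^{\,l}]},\qquad 1\le i\le k,\quad 0\le l<k. \tag{1}$$
Here ${}_0F_1(b,u)=\Gamma(b)u^{(1-b)/2}I_{b-1}(2\sqrt u)$ is the scalar function. At repeated eigenvalues, the repeated rows of both determinants are replaced by successive derivatives.

The right side of (1) is symmetric and entire in $u$. It is therefore an entire function of the coefficients of $P(t)=\prod_i(t+u_i)$, and we also write it as $\widetilde Z_m[P]$.

### 2.1. Cost of the standard sampler

Let $d_1\ge\dots\ge d_p>0$ be the singular values of $F$. Hoff's sampler proposes the columns successively from von Mises–Fisher distributions, and then accepts or rejects the whole frame. Its expected number of trials is
$$\frac{1}{Z_n(F)}\prod_{j=1}^p{}_0F_1\!\left(\tfrac{n-j+1}2,\tfrac14d_j^2\right).$$
When $F$ is scaled to infinity, Laplace's method gives (Khatri and Mardia, 1977)
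$$Z_n(F)\sim\frac{(2\pi)^{\dim\mathcal V_{n,p}/2}}{\prod_{j=1}^p|\mathbb S^{n-j}|}\prod_je^{d_j}d_j^{-(n-p)/2}\prod_{i<j}(d_i+d_j)^{-1/2}.$$
Applying this also to each scalar factor shows that the expected number of trials tends to $\prod_{i<j}(1+d_j/d_i)^{1/2}$. For equal singular values the limit is $2^{p(p-1)/4}$.

### 2.2. Properties of $\widetilde Z_m$

**Definition 1.** A function $\Phi$ is *ordered* if it is positive on $\Delta_q$ and is a limit, locally uniformly on $\{w\in\mathbb C^{q+1}:\sum_j w_j=1\}$, of polynomials
$$\det(w_0A_0+\dots+w_qA_q),\qquad A_0\succeq A_1\succeq\dots\succeq A_q\succ0.$$
The $A_j$ are real symmetric, and their size may grow along the sequence.

Products of ordered functions are ordered, by taking direct sums. For $c\ge0$ the function $e^{cw_0}=\lim_L(1+cw_0/L)^L$ is ordered. We write $g_j(w)$ for the derivative of $\log\Phi$ at $w$ in the direction $e_0-e_j$.

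**Lemma 1.** *Let $\Phi$ be ordered.*

*(a) The function $h=-\log\Phi$ is convex on $\Delta_q$ and self-concordant: $|D^3h[\xi,\xi,\xi]|\le2(D^2h[\xi,\xi])^{3/2}$ whenever $\sum_j\xi_j=0$.*

*(b) $0=g_0\le g_1\le\dots\le g_q$ on $\Delta_q$.*

*(c) If $w,\bar w\in\Delta_q$ and $w_0,\bar w_0>0$, then*
$$\Phi(w)\ge\Phi(\bar w)\prod_{j=0}^{q-1}\left(\frac{W_j}{\bar W_j}\right)^{\kappa_j},\qquad \kappa_j=\bar W_j\,\big(g_{j+1}(\bar w)-g_j(\bar w)\big).$$

**Proof of Lemma 1.** All derivatives converge in Definition 1, so it suffices to treat $\Phi=\det A(w)$ with $A(w)=\sum_j w_jA_j$.

Put $B=A(w)^{-1/2}A(\xi)A(w)^{-1/2}$. The second and third derivatives of $h$ along $\xi$ are $\operatorname{tr}B^2$ and $-2\operatorname{tr}B^3$, which gives (a). Part (b) follows from $g_{j+1}-g_j=\operatorname{tr}\big(A(w)^{-1}(A_j-A_{j+1})\big)$.

For (c), write
$$A(w)=A_q+\sum_{j<q}W_j(A_j-A_{j+1}).$$
Each coefficient matrix is a sum of positive semidefinite matrices of rank one. By the Cauchy–Binet formula, $\Phi$ is a polynomial in $W_0,\dots,W_{q-1}$ with nonnegative coefficients. Hence $\log\Phi$ is convex in the variables $\log W_j$. Its gradient in these variables at $\bar w$ is $(\kappa_j)$, and (c) is the tangent inequality. $\square$

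The next proof uses the known description of (1) as a limit of Laguerre averages of characteristic polynomials (Shuryak and Verbaarschot, 1993).

**Lemma 2.** *Let $P_0,\dots,P_q$ be monic polynomials of degree $k\le m$ with all roots in $(-\infty,0]$. Suppose $P_0\ge\dots\ge P_q$ on $(0,\infty)$. Then $\Phi(w)=\widetilde Z_m[\sum_jw_jP_j]$ is ordered.*

**Proof of Lemma 2.** Let $\omega(t)=t^{m-k}e^{-t}$, with monic orthogonal polynomials $\pi_0,\pi_1,\dots$ on $(0,\infty)$. For $P(t)=\prod_i(t+u_i)$ define
$$\mathcal H_L(P)=\left[\int_0^\infty t^{a+b}P(Lt)\,\omega(t)\,dt\right]_{a,b=0}^{L-1}.$$
Christoffel's formula (see Brézin and Hikami, 2000) states that $\det\mathcal H_L(P)$ equals $\det[\pi_{L+l}(-u_i/L)]/\det[u_i^l]$ times a constant independent of $u$.

The polynomial $t^l\,{}_1F_1(-L,m-k+l+1,t)$ has degree $L+l$. Its second factor is a Laguerre polynomial for the weight $t^l\omega(t)$, so it is $\omega$-orthogonal to all polynomials of degree below $L$. It is thus a combination of $\pi_L,\dots,\pi_{L+l}$ with nonzero last coefficient. Column operations give
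$$\det\mathcal H_L(P)=c_L\,\frac{\det\big[u_i^l\,{}_1F_1(-L,m-k+l+1,-u_i/L)\big]}{\det[u_i^l]}.$$
The quotient equals $1$ at $u=0$, so $c_L=\det\mathcal H_L(t^k)>0$.

As $L\to\infty$, ${}_1F_1(-L,b,-u/L)\to{}_0F_1(b,u)$ locally uniformly. The quotient is a determinant of divided differences, so it converges to (1) locally uniformly in $u$, and hence in the coefficients of $P$.

The map $\mathcal H_L$ is linear, and it sends polynomials that are nonnegative on $(0,\infty)$ to positive semidefinite matrices. So $A_j=c_L^{-1/L}\mathcal H_L(P_j)$ satisfies the ordering in Definition 1. Monotonicity of the determinant gives $\Phi\ge\widetilde Z_m[P_q]>0$ on $\Delta_q$. $\square$

**Lemma 3.** *Let $G$ have $k$ linearly independent columns in a real or complex Euclidean space $\mathcal E$. Let $a_0<\dots<a_q$ be the distinct eigenvalues of $GG^*$ on $\mathcal E$, with eigenspaces $E_0,\dots,E_q$. For a unit vector $x\in\mathcal E$, let $w_j$ be the squared length of its projection on $E_j$. Then*
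$$\det\big(tI+G^*(I-xx^*)G\big)=P_w(t):=\sum_{j=0}^qw_j\,\frac{t\det(tI+G^*G)}{t+a_j}. \tag{2}$$
*The function $\Phi(w)=\widetilde Z_m[P_w]$ is ordered for $m\ge k$. If $\dim\mathcal E=k\ge2$, so is $\Phi(w)=\widetilde Z_{k-1}[P_w/t]$.*

*In both cases, given the $a_j$ and their multiplicities, $O(k^3)$ operations suffice to compute $\log\Phi$, its gradient and its Hessian at an interior point of $\Delta_q$, or its gradient at $e_0$.*

**Proof of Lemma 3.** By the matrix determinant lemma, the left side of (2) is $\det(tI+G^*G)$ times
$$1-x^*G(tI+G^*G)^{-1}G^*x=t\,x^*(tI+GG^*)^{-1}x.$$
This proves (2). The coefficients of the $w_j$ in (2) are monic polynomials with nonpositive roots, and they decrease in $j$ on $(0,\infty)$. They are divisible by $t$ when $\dim\mathcal E=k$. Lemma 2 therefore applies.

At an interior point, $P_w$ has $q$ simple roots that depend on $w$. They are the zeros of $\sum_jw_j/(t+a_j)$, one in each gap between the $-a_j$. The other roots are fixed. So only $q$ rows of each determinant in (1) vary, each through a single root. One spectral decomposition gives the roots, and implicit differentiation gives their first two derivatives. Jacobi's formula then gives the derivatives of $\log\Phi$ with $O(1)$ matrix inversions and products. The derivatives of the entries come from $\partial_u\,{}_0F_1(b,u)={}_0F_1(b+1,u)/b$.

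Along the edge from $e_0$ to $e_j$, a single eigenvalue moves, from $a_j$ to $a_j-w_j(a_j-a_0)$. Thus $g_j(e_0)$ is $(a_j-a_0)$ times a first partial derivative of the logarithm of (1). By symmetry, this derivative is obtained by moving all eigenvalues equal to $a_j$ together and dividing by their number. Jacobi's formula applies again. $\square$

## 3. Two real frames from one complex frame

We describe a pair of real frames by its midpoint and a tangent vector, and a complex frame by its real and imaginary parts. The two descriptions turn out to have densities of the same form.

**Lemma 4.** *(a) Let $X,Y$ be independent and uniform on $\mathcal V_{n,p}$, with $p<n$. Almost surely there is a unique representation*
$$X=(M+\Xi)S^{1/2},\qquad Y=(M-\Xi)S^{1/2},\qquad S=(I+\Xi^T\Xi)^{-1},$$
*with $M\in\mathcal V_{n,p}$ and $M^T\Xi$ skew-symmetric. The frame $M$ is uniform. Given $M$, the density of $\Xi$ on this linear space is proportional to*
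$$\det(I+\Xi^T\Xi)^{-(n-\frac{p+1}2)}.$$

*(b) Let $U$ be a uniform complex $p$-frame in $\mathbb C^m$. Almost surely there is a unique representation $U=(M+i\Xi)S^{1/2}$, with $S$ as above, $M\in\mathcal V_{m,p}$ and $M^T\Xi$ real symmetric. The frame $M$ is uniform. Given $M$, the density of the real matrix $\Xi$ is proportional to*
$$\det(I+\Xi^T\Xi)^{-(m-\frac{p-1}2)}.$$

**Proof of Lemma 4.** For a smooth map $h$ with regular value $0$, let $\delta(h(z))\,dz$ denote the induced measure on $\{h=0\}$. This is surface measure divided by the Jacobian of $h$. It obeys the usual change of variables, and $\delta(\Lambda h)=|\det\Lambda|^{-1}\delta(h)$ for invertible linear maps $\Lambda=\Lambda(z)$.

In (a), put $X=A+B$, $Y=A-B$ and $r=n$, and take the upper signs below. In (b), put $U=A+iB$ and $r=m$, and take the lower signs. Consider
$$\delta(A^TA+B^TB-I)\;\delta(A^TB\pm B^TA)\;dA\,dB.$$
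The constraints are linearly equivalent to $X^TX=Y^TY=I$ in (a), and to $U^*U=I$ in (b). The measure is therefore invariant under separate rotations of $X$ and $Y$, or under unitary transformations of $U$. So it is a multiple of the uniform measure.

The manifold is connected, and $\det A^TA$ is a nonzero analytic function on it. Hence $A$ has full rank almost surely. Write $A=MS^{1/2}$ in polar form and put $B=\Xi S^{1/2}$. The standard Jacobians give
$$dA\,dB\propto(\det S)^{\frac{r-p-1}2+\frac r2}\,dS\,[dM]\,d\Xi,\qquad dS=(\det S)^{p+1}\,d(S^{-1}).$$

Congruence by $S^{1/2}$ has determinant $(\det S)^{(p+1)/2}$ on symmetric matrices and $(\det S)^{(p-1)/2}$ on skew-symmetric ones. The two constraints therefore become
$$(\det S)^{-\frac{p+1}2}\,\delta(I+\Xi^T\Xi-S^{-1})\cdot(\det S)^{-\frac{p\pm1}2}\,\delta(M^T\Xi\pm\Xi^TM).$$
Integrating over $S^{-1}$ sets $S=(I+\Xi^T\Xi)^{-1}$. The exponents of $\det S$ add up to $r-(p\pm1)/2$. $\square$

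The two exponents agree when $m=n-1$. It remains to trade a symmetric matrix for a skew-symmetric matrix and one extra row. For singular values of Gaussian matrices this trade is due to Bornemann and La Croix (2015). We need an explicit version for the matrices themselves.

**Lemma 5.** *Let $H$ be a real symmetric $p\times p$ random matrix with a density of the form $\varphi(H^2)$. Almost surely the equation*
$$K^TK+bb^T=H^2,\qquad K^T=-K,\quad b\in\mathbb R^p, \tag{3}$$
*has exactly $2^p$ solutions. A uniformly chosen solution can be generated in $O(p^3)$ operations, and it has density proportional to $\varphi(K^TK+bb^T)$.*

**Proof of Lemma 5.** Let $\Sigma=H^2$ have eigenvalues $\sigma_1>\dots>\sigma_p>0$, and put $\sigma_{p+1}=0$. For a solution, the eigenvalues $\tau_1\ge\dots\ge\tau_p$ of $K^TK=\Sigma-bb^T$ satisfy $\sigma_i\ge\tau_i\ge\sigma_{i+1}$. They also come in equal pairs, with one extra zero when $p$ is odd. This forces $\tau_i=\sigma_{2\lceil i/2\rceil}$.

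Compare characteristic polynomials at the points $\sigma_i$. The matrix $\Sigma-bb^T$ has the required spectrum exactly when the coordinates of $b$ in the eigenbasis of $\Sigma$ satisfy
$$b_i^2=\frac{\prod_l(\sigma_i-\tau_l)}{\prod_{l\ne i}(\sigma_i-\sigma_l)}.$$
The right side is positive for odd $i$ and zero for even $i$. So $b$ is determined up to $\lceil p/2\rceil$ signs. On each two-dimensional eigenspace of $\Sigma-bb^T$, the matrix $K$ is $\sqrt{\tau_i}$ times a rotation by $\pm\pi/2$. This gives $\lfloor p/2\rfloor$ further signs, and proves the count and the cost.

Reweighting by a function of $\Sigma$ commutes with the construction. It therefore suffices to treat $\varphi(\Sigma)\propto\operatorname{etr}(-\Sigma)$. Let $K',b'$ be independent Gaussians with joint density proportional to $\operatorname{etr}(-\Sigma')$, where $\Sigma'=K'^TK'+b'b'^T$.

Let $\Omega\succeq0$, and let $\omega_i$ be the eigenvalues of $I+\Omega$. Diagonalizing $\Omega$ and integrating entry by entry gives
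$$\mathbb E\operatorname{etr}(-\Omega\Sigma)=\prod_i\omega_i^{-1/2}\prod_{i<j}\Big(\frac{\omega_i+\omega_j}2\Big)^{-1/2}=\mathbb E\operatorname{etr}(-\Omega\Sigma').$$
So $\Sigma$ and $\Sigma'$ have the same law.

Given $\Sigma'$, the law of $b'$ is invariant under the orthogonal matrices commuting with $\Sigma'$. Given $b'$ and $K'^TK'$, the law of $K'$ is invariant under conjugation by those commuting with $K'^TK'$. These groups act transitively on the two sets of signs. Hence $(K',b')$ is conditionally uniform on the solutions, as required. $\square$

Now let $v\in\mathbb R^n$ be a unit vector, and let $U\in\mathbb C^{n\times p}$ be a frame with $v^TU=0$. Write
$$\operatorname{Re}U=MS^{1/2},\qquad\operatorname{Im}U=(MH+C)S^{1/2},\qquad M^TC=0, \tag{4}$$
where the first equation is the polar decomposition. The matrix $H$ is symmetric. Choose a uniform solution of (3) and set
$$\Xi=MK+vb^T+C,\qquad X=(M+\Xi)S^{1/2},\qquad Y=(M-\Xi)S^{1/2}. \tag{5}$$

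**Theorem 1.** *Let $p<n$ and $F\in\mathbb R^{n\times p}$. Draw $v\in\mathbb S^{n-1}$ with density proportional to $\widetilde Z_{n-1}(F^T(I-vv^T)F)$. Given $v$, draw $U$ from the complex $\mathcal{ML}$ distribution on frames orthogonal to $v$, with parameter $(I-vv^T)F$. Then $X$ and $Y$ in (5) are independent, and each has distribution $\mathcal{ML}(F)$.*

**Proof of Theorem 1.** First let $F=0$. Apply Lemma 4(b) in $v^\perp$, with $m=n-1$. Then $M$ is uniform on $\mathcal V_{n,p}$. Given $(v,M)$, the pair $(H,C)$ has density proportional to
$$\det(I+H^2+C^TC)^{-(n-\frac{p+1}2)},$$
where the columns of $C$ range over the orthogonal complement of $v$ and $M$.

Apply Lemma 5 conditionally on $(v,M,C)$. The map $(K,b,C)\mapsto\Xi$ is a linear isometry onto the space of matrices with $M^T\Xi$ skew-symmetric. Moreover,
$$I+\Xi^T\Xi=I+H^2+C^TC=S^{-1}.$$
Thus $(M,\Xi)$ has the law in Lemma 4(a), and $X,Y$ are independent and uniform.

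For general $F$, observe that $X+Y=2\operatorname{Re}U$. Reweight the whole construction by
$$\operatorname{etr}(F^TX)\operatorname{etr}(F^TY)=\exp(2\operatorname{Re}\operatorname{tr}F^TU).$$
The weight does not involve the signs chosen in Lemma 5, so they remain uniform. The right side gives $(v,U)$ the stated law. The left side makes $X,Y$ independent with distribution $\mathcal{ML}(F)$. $\square$

**Remark for Theorem 1.** Computing the mean of the weight in both ways gives
$$Z_n(F)^2=\int_{\mathbb S^{n-1}}\widetilde Z_{n-1}\big(F^T(I-vv^T)F\big)\,[dv]. \tag{6}$$
For $F=0$, related identities between eigenvalues of the circular orthogonal ensemble and of the orthogonal group appear in Bornemann and Forrester (2016).

## 4. Rejection sampler on the simplex

Fix an ordered function $\Phi$ on $\Delta_q$ and shapes $\gamma_j\ge\frac12$, and put $s=\sum_j\gamma_j$. The target is the Dirichlet distribution reweighted by $\Phi$. If $q=0$ there is nothing to sample, so let $q\ge1$. For an interior point $\bar w$, define
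$$\lambda_j=s+g_j(\bar w)-\sum_i\bar w_ig_i(\bar w),\qquad\bar\gamma_j=\lambda_j\bar w_j,\qquad\varrho^2=\sum_j\frac{(\bar\gamma_j-\gamma_j)^2}{\gamma_j}. \tag{7}$$
Note that $\sum_j\bar\gamma_j=s$.

> **Algorithm 1.**
>
> 1. Find $\bar w$ with $\varrho\le\frac1{10}\sqrt{\gamma_0/s}$, as in Lemma 6 below.
> 2. Draw independent $\zeta_j\sim\operatorname{Gamma}(\gamma_j,1)$, and let $w\in\Delta_q$ be proportional to $(\zeta_j/\lambda_j)_j$.
> 3. Accept $w$ with probability $\dfrac{\Phi(w)}{\Phi(\bar w)}\left(\dfrac{\lambda\cdot w}s\right)^s$. Otherwise return to step 2.

On a sphere this proposal is the angular central Gaussian, as in Kent, Ganeiber and Mardia (2018). The analysis below plays two convexity properties of a determinant against each other, in the spirit of Gurvits and Samorodnitsky (2002).

### 4.1. Acceptance probability

**Theorem 2.** *(a) Algorithm 1 is exact. Its acceptance probability $\alpha$ satisfies*
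$$\mathbb E_\gamma\Phi=\alpha\,\mathcal M,\qquad\mathcal M=s^s\,\Phi(\bar w)\prod_j\lambda_j^{-\gamma_j}. \tag{8}$$

*(b) If $\varrho=0$, then $\alpha\ge e^{-1/(12\gamma_0)}\sqrt{\gamma_0/s}$. This part holds for all positive shapes.*

*(c) Under the condition of step 1, $\alpha\ge\frac12\sqrt{\gamma_0/s}$.*

**Proof of Theorem 2.**

*(a)* Step 1 ensures that $\bar\gamma_j\ge0.85\,\gamma_j$, so every $\lambda_j$ is positive. By Lemma 1(a) and $\log y\le y-1$,
$$\log\frac{\Phi(w)}{\Phi(\bar w)}\le-\sum_jg_j(\bar w)(w_j-\bar w_j)=s-\lambda\cdot w\le-s\log\frac{\lambda\cdot w}s.$$
So the expression in step 3 is at most $1$. The proposal has density $\prod_j\lambda_j^{\gamma_j}\,(\lambda\cdot w)^{-s}$ with respect to the Dirichlet distribution. Multiplying this by the expression in step 3 gives $\Phi(w)/\mathcal M$, which proves (a).

*(b)* Now $\lambda_j\bar w_j=\gamma_j$. Put $s_j=\gamma_0+\dots+\gamma_j$. For $j\ge1$ put
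$$x_j=\lambda_j\bar W_{j-1},\qquad y_j=\lambda_j\bar W_j=x_j+\gamma_j.$$
The exponents in Lemma 1(c) are $\kappa_i=\bar W_i(\lambda_{i+1}-\lambda_i)$. Summation by parts gives $\sum_{i<j}\kappa_i=x_j-s_{j-1}$. Since $W_q=\bar W_q=1$, that lemma reads
$$\frac{\Phi(w)}{\Phi(\bar w)}\ge\prod_{j=1}^q\left(\frac{W_{j-1}/W_j}{\bar W_{j-1}/\bar W_j}\right)^{x_j-s_{j-1}}.$$

Under the Dirichlet distribution the ratios $W_{j-1}/W_j$ are independent $\operatorname{Beta}(s_{j-1},\gamma_j)$ variables. Hence
$$\mathbb E_\gamma\prod_{j=1}^q\Big(\frac{W_{j-1}}{W_j}\Big)^{x_j-s_{j-1}}=\frac{\Gamma(s)}{\Gamma(\gamma_0)}\prod_{j=1}^q\frac{\Gamma(x_j)}{\Gamma(y_j)}.$$
The deterministic factor is
$$\prod_{j=1}^q\Big(\frac{\bar W_{j-1}}{\bar W_j}\Big)^{s_{j-1}-x_j}=\prod_{j=0}^q\bar W_j^{\gamma_j}\prod_{j=1}^q\Big(\frac{y_j}{x_j}\Big)^{x_j}.$$

Let $\mathcal G(x)=\Gamma(x)e^xx^{-x}$. Insert the last three displays in (8), and use $\lambda_0\bar W_0=\gamma_0$ and $\sum_{j\ge1}(y_j-x_j)=s-\gamma_0$. This gives
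$$\alpha\ge\frac{\mathcal G(s)}{\mathcal G(\gamma_0)}\prod_{j=1}^q\frac{\mathcal G(x_j)}{\mathcal G(y_j)}.$$
The function $\mathcal G$ is decreasing, because $\Gamma'(x)/\Gamma(x)<\log x$. So every factor in the product is at least $1$. Stirling's bounds
$$\sqrt{2\pi/x}\le\mathcal G(x)\le\sqrt{2\pi/x}\;e^{1/(12x)}$$
finish the proof of (b).

*(c)* Keep $\bar w$, $\lambda$ and step 3 unchanged, but draw the $\zeta_j$ with shapes $\bar\gamma_j$. These shapes also sum to $s$, and for them $\varrho=0$. Since $\bar\gamma_0\ge0.85\,\gamma_0\ge0.425$, part (b) shows that the modified acceptance probability is at least $0.75\sqrt{\gamma_0/s}$.

For $x$ between $\gamma_j$ and $\bar\gamma_j$ we have $(\log\Gamma)''(x)\le x^{-1}+x^{-2}\le4/\gamma_j$. So the Kullback–Leibler divergence between the two laws of $\zeta$ is at most $2\varrho^2$. By Pinsker's inequality, the two acceptance probabilities differ by at most $\varrho\le0.1\sqrt{\gamma_0/s}$. $\square$

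### 4.2. Selection of the tangent point

Define, on the interior of $\Delta_q$,
$$f(w)=-2\log\Phi(w)-2\sum_j\gamma_j\log w_j.$$
By Lemma 1(a) and $2\gamma_j\ge1$, this function is strictly convex and self-concordant, and it tends to infinity at the boundary. Let $w^\star$ be its minimizer. For $\sum_j\xi_j=0$,
$$Df(\bar w)[\xi]=2\sum_j(\bar\gamma_j-\gamma_j)\,\xi_j/\bar w_j. \tag{9}$$
Since $\sum_j(\bar\gamma_j-\gamma_j)=0$, it follows that $\varrho=0$ at $w^\star$.

We use the following facts (Nesterov, 2004, Section 4.1). Put $\|\xi\|_w^2=D^2f(w)[\xi,\xi]$, and let $\eta$ be the dual norm of $Df(w)$.

- The Newton step damped by $1/(1+\eta)$ decreases $f$ by at least $\eta-\log(1+\eta)$. After the step, the new value of $\eta$ is at most $2\eta^2$.
- If $\eta\le\frac14$, then $\|w^\star-w\|_w\le\frac13$, and $\|\xi\|_w\le\frac32\|\xi\|_{w^\star}$ for all $\xi$.

**Lemma 6.** *Put $\ell_j=g_j(e_0)$. Start the damped Newton method at the point $w^\circ$ with $w_j^\circ=\gamma_j/(2(s+\ell_j))$ for $j\ge1$. It satisfies step 1 of Algorithm 1 within $O(s-\gamma_0+\log\log(s+3))$ iterations, whatever the ordered function $\Phi$.*

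**Proof of Lemma 6.** Normalize $\Phi(e_0)=1$. Put $s'=s-\gamma_0$ and $Q=\sum_{j\ge1}\gamma_j\log\frac{\gamma_j}{s+\ell_j}$.

Concavity gives $\log\Phi(w)\le-\sum_j\ell_jw_j$. Together with $\log w_0\le-\sum_{j\ge1}w_j$, this yields
$$-\tfrac12f(w)\le s'+\sum_{j\ge1}\big(\gamma_j\log w_j-(s+\ell_j)w_j\big)\le Q.$$
We have $w_0^\circ\ge\frac12$, and $\log y\ge-2(1-y)$ on $[\frac12,1]$. So Lemma 1(c) at $\bar w=e_0$ gives $\log\Phi(w^\circ)\ge-2\sum_j\ell_jw_j^\circ$. Therefore
$$-\tfrac12f(w^\circ)\ge\sum_{j\ge1}\big(\gamma_j\log w_j^\circ-2(\gamma_0+\ell_j)w_j^\circ\big)\ge Q-(1+\log2)s'.$$
Thus $f(w^\circ)-f(w^\star)\le4s'$. Within the stated number of iterations we reach a point $\bar w$ with $\eta\le1/(100s)$.

It remains to bound $\varrho$ there. Suppose $\sum_j\xi_j=0$ and $|\xi_j|\le w_j^\star$. Then $(\xi_0+\dots+\xi_j)^2\le W_j^\star(1-W_j^\star)$. Lemma 1(c) is an equality at its base point, so comparing second derivatives at $w^\star$ gives
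$$-D^2\log\Phi(w^\star)[\xi,\xi]\le\sum_{j<q}(g_{j+1}-g_j)(1-W_j^\star)=\sum_jw_j^\star g_j=s-\frac{\gamma_0}{w_0^\star}\le s.$$
Hence $\|\xi\|_{w^\star}\le2\sqrt s$ for such $\xi$.

Let $t_j$ be the sign of $\bar\gamma_j-\gamma_j$, and take $\xi_j=\bar w_j(t_j-\sum_i\bar w_it_i)$. The bound $\|w^\star-\bar w\|_{\bar w}\le\frac13$ implies $\bar w_j\le\frac32w_j^\star$. So $|\xi_j|\le3w_j^\star$, and $\|\xi\|_{\bar w}\le9\sqrt s$. By (9),
$$\varrho\le\sqrt2\sum_j|\bar\gamma_j-\gamma_j|=\frac{Df(\bar w)[\xi]}{\sqrt2}\le7\sqrt s\,\eta\le\frac1{10}\sqrt{\gamma_0/s}.\qquad\square$$

## 5. Sampling procedure

We may assume that the parameter has full column rank. Otherwise, rotate it on the right so that its last columns vanish and the others are independent. Sample those other columns, and complete the frame uniformly.

We use repeatedly that, for a uniform unit vector, the squared lengths of the projections on an orthogonal decomposition are Dirichlet. The shapes are half the real dimensions. The directions of the projections are uniform, and are independent of each other and of the lengths.

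### 5.1. Complex frames

**Theorem 3.** *Let $\mathcal E\subset\mathbb C^n$ be the whole space or a hyperplane, of dimension $m$. Let $G$ have $p\le m$ columns in $\mathcal E$. The complex $\mathcal{ML}$ distribution on frames in $\mathcal E$ with parameter $G$ can be sampled exactly in $O(np^2+p^5)$ expected operations. Apart from $p$ von Mises–Fisher draws, the procedure uses at most $2(p-1)\sqrt{m/(m-p+1)}$ proposals on average.*

**Proof of Theorem 3.** Rotate on the right so that $G=[G_1,c]$ has orthogonal columns. Given the last column $x$ of $U$, the other columns are complex $\mathcal{ML}$ in $\mathcal E\cap x^\perp$ with parameter $(I-xx^*)G_1$. So $x$ has density proportional to
$$\exp(2\operatorname{Re}c^*x)\;\widetilde Z_{m-1}\big(G_1^*(I-xx^*)G_1\big).$$

Apply Lemma 3 to $G_1$. Then $E_0$ is the orthogonal complement of $G_1$ in $\mathcal E$, and it contains $c$. The shapes are $\gamma_j=\dim_{\mathbb C}E_j$, so $\gamma_0=m-p+1$ and $s=m$. Integrating out the directions shows that $w$ is Dirichlet reweighted by
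$$\Phi(w)={}_0F_1(\gamma_0,|c|^2w_0)\;\widetilde Z_{m-1}[P_w].$$
The second factor is ordered by Lemma 3. The first is ordered by Lemma 2, with $k=1$, $P_0=t+|c|^2$ and $P_j=t$ for $j\ge1$. So Algorithm 1 draws $w$ with at most $2\sqrt{m/(m-p+1)}$ proposals on average.

Given $w$, the directions in $E_1,\dots,E_q$ are uniform. The direction in $E_0$ is von Mises–Fisher with parameter $2\sqrt{w_0}\,c$. Its cosine with $c$, rescaled to $[0,1]$, is an exponentially tilted $\operatorname{Beta}(\gamma_0-\frac12,\gamma_0-\frac12)$ variable. Theorem 2 and Lemma 6, with $q=1$, draw it in $O(n)$ expected operations.

This produces $x$ from its exact marginal law. We continue with $(m-1,p-1)$, and never revisit an accepted column. The new parameter has full rank because $w_0>0$. The value of $\gamma_0$ is the same at every stage, and the last stage has $q=0$. This proves the bound on proposals.

By Lemmas 3 and 6, tuning costs $O(p^3(p+\log\log(n+3)))$ per stage. Since $m/(m-p+1)\le p$, the proposals cost $O(p^{7/2})$ per stage on average.

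For the linear algebra, update the parameter and its Gram matrix by rank-one corrections, and accumulate the right rotations separately. The eigenspaces come from the Gram matrix. A uniform direction in $E_0$ comes from projecting a Gaussian vector. Each stage then needs $O(np+p^3)$ operations, and the accumulated rotation is applied once at the end. Finally, $p^4\log\log(n+3)=O(np^2+p^5)$. $\square$

### 5.2. Real frames with $p<n$

> **Algorithm 2.**
>
> 1. Apply Lemma 3 to $F$ in $\mathbb R^n$. Use Algorithm 1 to draw $w$, with $\Phi(w)=\widetilde Z_{n-1}[P_w]$ and $\gamma_j=\frac12\dim E_j$.
> 2. Put $v=\sum_j\sqrt{w_j}\,v_j$, with independent uniform unit vectors $v_j\in E_j$.
> 3. Use Theorem 3 to draw a complex frame $U$ orthogonal to $v$, with parameter $(I-vv^T)F$.
> 4. Return $X$ and $Y$, computed from (3), (4) and (5).

**Theorem 4.** *For all $p<n$ and all $F\in\mathbb R^{n\times p}$, Algorithm 2 returns two independent exact draws from $\mathcal{ML}(F)$ in $O(np^2+p^5)$ expected operations. Apart from $p$ von Mises–Fisher draws, the expected number of proposals is at most*
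$$2p\sqrt{\frac n{n-p}}.$$

**Proof of Theorem 4.** By Lemma 3 and Theorem 2(a), steps 1 and 2 give $v$ the law required in Theorem 1. Theorems 1 and 3 then give exactness and independence.

In step 1 we have $\gamma_0=(n-p)/2$ and $s=n/2$. By Theorem 2(c), this step uses at most $2\sqrt{n/(n-p)}$ proposals on average. Its tuning has the same cost bound as one stage of Theorem 3. Step 3 uses at most $2(p-1)\sqrt{(n-1)/(n-p)}$ proposals on average. Steps 2 and 4 cost $O(np^2)$. $\square$

**Remark for Theorem 4.** Take $n=40$ and $p=20$. Algorithm 2 needs at most $57$ proposals on average for every $F$, in addition to its $20$ Newton solves. The limiting number of trials in Section 2.1 is $2^{95}$ when the singular values are equal.

### 5.3. The orthogonal group

For $p=n$ the manifold has two components. We sample from both and then choose between them. Let $Z^+$ and $Z^-$ be the averages of $\operatorname{etr}(F^TX)$ over the components with determinant $+1$ and $-1$. The next lemma is a case of the Bochner identity of Herz (1955), and we include a proof.

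**Lemma 7.** *For nonsingular $F\in\mathbb R^{n\times n}$,*
$$\frac{Z^+-Z^-}2=\frac{\det F}{n!}\;{}_0F_1\!\left(\tfrac n2+1,\tfrac14F^TF\right).$$

**Proof of Lemma 7.** The left side is $\int\det X\,\operatorname{etr}(F^TX)\,[dX]$. By invariance it equals $\det F\cdot\psi(F^TF)$ for a continuous function $\psi$.

Let $B$ have $n$ independent rows with law $N(0,\Sigma)$. Tilting by $\operatorname{etr}(B)$ keeps the rows independent and moves the mean of $B$ to $\Sigma$. Hence
$$\mathbb E[\det B\,\operatorname{etr}(B)]=\det\Sigma\,\operatorname{etr}(\Sigma/2).$$
Write $\mathbb E_r$ for expectation when $S$ is Wishart with $r$ degrees of freedom and scale $\Sigma$. By polar decomposition, the left side is
$$\mathbb E_n[\det S\,\psi(S)]=n!\,\det\Sigma\;\mathbb E_{n+2}\,\psi(S).$$
The same calculation with $n+2$ rows and no determinant gives $\operatorname{etr}(\Sigma/2)=\mathbb E_{n+2}\,{}_0F_1(\frac n2+1,\frac14S)$. These identities hold for all $\Sigma\succ0$, so uniqueness of Laplace transforms identifies $\psi$. $\square$

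A *$y$-coin* is a Bernoulli variable with success probability $y$, which need not be known. We use two constructions.

- **Square root** (see Mendo, 2019). At round $k$, toss the $y$-coin. On success return $1$. On failure return $0$ with probability $1/(2k)$, and otherwise continue. For $y>0$ this is a $\sqrt y$-coin, and it uses $y^{-1/2}$ tosses on average.
- **Linear factory** (Huber, 2016). If $c>1$ and $\epsilon>0$ are known and $cy\le1-\epsilon$, a $cy$-coin can be generated with at most $9.5\,c/\epsilon$ tosses on average.

**Theorem 5.** *For every $F\in\mathbb R^{n\times n}$, the distribution $\mathcal{ML}(F)$ on $O(n)$, and its restriction to $SO(n)$, can be sampled exactly in $O(n^5)$ expected operations.*

**Proof of Theorem 5.** The case $n=1$ is trivial, and singular $F$ reduces to Theorem 4. So let $n\ge2$ and $\det F\ne0$.

*Sampling both components.* Apply the coupling of Theorem 1 with $p=n-1$ and zero parameter. Complete $X$ and $Y$ to orthogonal matrices with determinants $+1$ and $-1$. They are independent and uniform on their components.

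Since $\det(X^TY)=-1$, the matrix $X^TY$ has eigenvalue $-1$, so $X+Y$ is singular. Its first $n-1$ columns span $v^\perp$. Hence its left kernel is the line spanned by $v$.

Choose $R\in SO(n)$, depending only on this line, whose last column spans the kernel of $(I-vv^T)F$. Right multiplication by a fixed rotation preserves both the law of $(X,Y)$ and the line. So the conditional law given the line is rotation invariant, and $(XR^T,YR^T)$ has the same law as $(X,Y)$.

Let $G$ consist of the first $n-1$ columns of $(I-vv^T)FR$. Then
$$\operatorname{tr}F^T(XR^T+YR^T)=2\operatorname{Re}\operatorname{tr}G^TU.$$
Reweight by the exponential of this quantity. Then $XR^T$ and $YR^T$ become exact draws from the two restrictions of $\mathcal{ML}(F)$. Given $v$, the frame $U$ is complex $\mathcal{ML}$ with parameter $G$. The density of $v$ is proportional to $\widetilde Z_{n-1}(G^TG)=\widetilde Z_{n-1}[P_w/t]$, whose mean over the sphere is $Z^+Z^-$. Lemma 3, Algorithm 1 and Theorem 3 sample $(v,U)$ in $O(n^5)$ expected operations.

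*Choosing a component.* It suffices to toss a coin with probability
$$\mu=\frac{|Z^+-Z^-|}{Z^++Z^-}.$$
On success we return the draw whose determinant has the sign of $\det F$; by Lemma 7 this is the heavier component. On failure we choose between the two draws with equal probabilities.

By (8), $Z^+Z^-=\alpha_1\mathcal M_1$, where $\mathcal M_1$ is known and $\alpha_1$ is the acceptance probability for $v$ above. Next pad $F$ with two zero rows. Lemma 7, (6) and (8) give $(Z^+-Z^-)^2/4=\alpha_2\mathcal M_2$, where $\mathcal M_2$ is known and $\alpha_2$ is the acceptance probability in step 1 of Algorithm 2 on $\mathcal V_{n+2,n}$. Each proposal is a toss of an $\alpha_i$-coin. By Theorem 2(c), both $\alpha_i$ are at least $\epsilon=1/(2\sqrt n)$.

Put $\theta=\mathcal M_2/(\mathcal M_1+\mathcal M_2)$ and $\chi=(1-\theta)\alpha_1+\theta\alpha_2\ge\epsilon$. Then $\mu^2=\theta\alpha_2/\chi$. A $\chi$-coin is obtained by selecting one of the two coins at random.

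Suppose $\theta\ge\epsilon/2$. Toss the $\chi$-coin until it succeeds, and report whether the second coin was selected on that toss. This is a $\mu^2$-coin, and it costs at most $1/\epsilon$ tosses on average. Since $\mu^2\ge\epsilon^2/2$, taking its square root costs $O(\epsilon^{-2})$ tosses in all.

Suppose $\theta<\epsilon/2$, and write
$$\mu=\sqrt{2\theta/\epsilon}\cdot\sqrt{\alpha_2}\cdot\sqrt{\epsilon/(2\chi)}.$$
The first factor is a known probability, and the second is a square root coin. For the third, put $r=1-\epsilon/2$ and $y=(1-\chi)/r\le1-\epsilon/2$. The linear factory gives a $y$-coin with $O(1/\epsilon)$ tosses. Let $J$ be negative binomial with $\mathbb Ez^J=\sqrt{(1-r)/(1-rz)}$, so that $\mathbb EJ\le1/\epsilon$. The probability that $J$ independent $y$-coins all succeed is $\sqrt{\epsilon/(2\chi)}$.

In both cases the choice uses $O(\epsilon^{-2})=O(n)$ proposals on average, each costing $O(n^3)$. $\square$

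## 6. Application

### 6.1. Bounds on the normalizing constant

Sengupta et al. (2017, Lemmas 1 and 3) place the normalizing constant between a multiple of $\operatorname{etr}((1-\epsilon)D)$ and $\operatorname{etr}(D)$, where $D$ holds the singular values. The ratio of these bounds is unbounded in $D$. Our envelope gives bounds whose ratio does not depend on $D$.

**Theorem 6.** *Let $p<n$, let $F$ have rank $p$, and take $\Phi$ and $\gamma$ from step 1 of Algorithm 2. Put*
$$\mathcal M^\star=\max_{w\in\Delta_q}\ \Phi(w)\prod_j\Big(\frac{nw_j}{2\gamma_j}\Big)^{\gamma_j}.$$
*The function being maximized is log-concave, and*
$$e^{-1/12}\Big(\frac{n-p}n\Big)^{1/4}\sqrt{\mathcal M^\star}\ \le\ {}_0F_1\!\left(\tfrac n2,\tfrac14F^TF\right)\ \le\ \sqrt{\mathcal M^\star}.$$

**Proof of Theorem 6.** Log-concavity follows from Lemma 1(a), and the maximizer is $w^\star$. There $\lambda_j=\gamma_j/w_j^\star$, so $\mathcal M=\mathcal M^\star$. By (6) and (8), $Z_n(F)^2=\alpha\mathcal M^\star$. Now use $\alpha\le1$ and Theorem 2(b) with $\gamma_0=(n-p)/2\ge\frac12$. $\square$

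### 6.2. Posterior computation

In the Gibbs sampler of Sengupta et al. (2017), the two orientation parameters of each cluster have $\mathcal{ML}$ full conditionals on $\mathcal V_{n,p}$ and $O(p)$. Given the sufficient statistics, Theorems 4 and 5 perform both updates exactly in $O(np^2+p^5)$ expected operations, whatever the sample size.

The conditional density of the concentration parameter contains the normalizing constant to the power $-(\nu+N)$, where $\nu$ is the prior weight and $N$ the cluster size. For integer $\nu$, the exchange algorithm of Murray, Ghahramani and MacKay (2006) removes this factor by using $\nu+N$ exact auxiliary draws. The resulting chain has the exact posterior as its invariant law. Each iteration has expected cost polynomial in $n$, $p$, $\nu$ and $N$ per cluster, and no hypergeometric function of a real matrix argument is evaluated.

## 7. Discussions and Future directions

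The matrix Langevin distribution can be sampled exactly at polynomial cost in every dimension and at every concentration. The exponential cost of the standard sampler comes from postponing all corrections to one final test. Passing through a complex frame makes each marginal explicit, so each column can be corrected as it is drawn.

The cost bounds refer to exact arithmetic, and no numerical experiments are reported here. Formula (1) suffers cancellation when eigenvalues are close, so an implementation will need divided differences or extended precision. We have not analyzed the precision required. The term $p^5$ comes from the worst-case bound on Newton iterations, and a better starting point may reduce it.

Our results concern the cost of one Gibbs update. They do not bound the mixing time of the chain for the mixture posterior. It would also be useful to draw the two orientation parameters jointly, since their joint conditional law is not an $\mathcal{ML}$ distribution.

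## References

Bornemann, F. and Forrester, P. J. (2016). Singular values and evenness symmetry in random matrix theory. *Forum Math.* 28, 873–891.

Bornemann, F. and La Croix, M. (2015). The singular values of the GOE. *Random Matrices Theory Appl.* 4, 1550009.

Brézin, E. and Hikami, S. (2000). Characteristic polynomials of random matrices. *Comm. Math. Phys.* 214, 111–135.

Capel, Á., Castrillón-López, M., Iblisdir, S., Lucia, A., Páez-Velasco, P. and Pérez-García, D. (2026). Rapid mixing for Gibbs measures in Riemannian manifolds. arXiv:2606.13453.

Downs, T. D. (1972). Orientation statistics. *Biometrika* 59, 665–676.

Gross, K. I. and Richards, D. St. P. (1989). Total positivity, spherical series, and hypergeometric functions of matrix argument. *J. Approx. Theory* 59, 224–246.

Gurvits, L. and Samorodnitsky, A. (2002). A deterministic algorithm for approximating the mixed discriminant and mixed volume, and a combinatorial corollary. *Discrete Comput. Geom.* 27, 531–550.

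Herz, C. S. (1955). Bessel functions of matrix argument. *Ann. of Math.* 61, 474–523.

Hoff, P. D. (2009). Simulation of the matrix Bingham–von Mises–Fisher distribution, with applications to multivariate and relational data. *J. Comput. Graph. Statist.* 18, 438–456.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25, 577–591.

James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.* 35, 475–501.

Kent, J. T., Ganeiber, A. M. and Mardia, K. V. (2018). A new unified approach for the simulation of a wide class of directional distributions. *J. Comput. Graph. Statist.* 27, 291–301.

Khatri, C. G. and Mardia, K. V. (1977). The von Mises–Fisher matrix distribution in orientation statistics. *J. Roy. Statist. Soc. B* 39, 95–106.

Leake, J., McSwiggen, C. and Vishnoi, N. K. (2021). Sampling matrices from Harish-Chandra–Itzykson–Zuber densities with applications to quantum inference and differential privacy. *Proc. 53rd STOC*.

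Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Process. Appl.* 129, 4366–4384.

*Mixing of geodesic walk Metropolis on Riemannian manifolds.* arXiv:2612.42045.

Murray, I., Ghahramani, Z. and MacKay, D. J. C. (2006). MCMC for doubly-intractable distributions. *Proc. 22nd UAI*, 359–366.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization.* Kluwer.

Pal, S., Sengupta, S., Mitra, R. and Banerjee, A. (2019). A Bayesian approach for analyzing data on the Stiefel manifold. arXiv:1907.04303.

Power, S. (2026a). A complexity bound for the Kent–Ganeiber–Mardia sampler for the Bingham distribution. arXiv:2608.20475.

Power, S. (2026b). Uniform efficiency of the Ulrich–Wood sampler for the von Mises–Fisher distribution. arXiv:2609.27884.

Rao, V., Lin, L. and Dunson, D. B. (2016). Data augmentation for models based on rejection sampling. *Biometrika* 103, 319–335.

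Sengupta, S., Pal, S., Mitra, R., Guo, Y., Banerjee, A. and Ji, Y. (2017). A Bayesian mixture model for clustering on the Stiefel manifold. arXiv:1708.07196.

Shuryak, E. V. and Verbaarschot, J. J. M. (1993). Random matrix theory and spectral sum rules for the Dirac operator in QCD. *Nuclear Phys. A* 560, 306–320.

Ulrich, G. (1984). Computer generation of distributions on the $m$-sphere. *Appl. Statist.* 33, 158–163.

Wood, A. T. A. (1994). Simulation of the von Mises Fisher distribution. *Comm. Statist. Simulation Comput.* 23, 157–164.
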